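\documentclass[article]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\s}{\sigma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\qi}{q_{\rm in}}
\newcommand{\qe}{q_{\rm env}}
\newcommand{\Vf}{V_{\rm fix}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}

\begin{document}

\title{Sharp Limits on the Value of Information for Populations with Memoryless Individual Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A signal shared by a whole population raises its growth rate by at most the mutual information between signal and environment. Rivoire and Leibler found that this limit fails when each individual has its own noisy sensor. Here, we determine by how much it can fail. We consider non-interacting individuals with memoryless sensors in a stationary ergodic environment, with finite state spaces, arbitrary multiplication rates and arbitrarily large inherited memory. If the environment or the signal has at most $n$ states, the gain $V$ in growth rate and the mutual information rate $\I$ of one sensor satisfy $d(e^V/n\|1/n)\leq\I$, where $d$ is the binary relative entropy. Within the range $0\leq V,\I\leq\ln n$, this inequality describes exactly the attainable pairs. Over sensors of rank $r$, the largest excess $V-\I$ is $W((r-1)/e)$, where $W$ is Lambert's function. Allowing selection to act with a delay, we also find the supremum of the value of a sensor in any given environment, and a single-letter formula for the optimal trade-off between $V$ and $\I$ for any given individual sensor.
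\end{abstract}

\maketitle

\section{Introduction}

The accuracy of a biological sensor is usually reported as a mutual information, whereas natural selection responds to growth rates. The first link between the two quantities came from gambling. Kelly showed that a tip on a horse race increases the optimal growth rate of a capital by the mutual information between the tip and the winner~\cite{Kelly}. Barron and Cover showed that in a general market the increase can only be smaller~\cite{BarronCover}. These results, which recall Ashby's law of requisite variety~\cite{Ashby}, were carried over to populations that diversify their phenotypes~\cite{KussellLeibler,Donaldson}. They were later extended to correlated environments~\cite{Permuter,KS15,KS17}, for signals common to all individuals.

Cells, however, carry their own sensors, and selection amplifies those whose readings happen to be right. Rivoire and Leibler showed that information can then be worth more than the mutual information $I(X;Y)$ between the environment $X$ and the signal $Y$ of an individual~\cite{RL}. For horse races without inheritance, they expressed its value by a generalized information, which lies between $I(X;Y)$ and the information $I(X;X')$ in the cue $X'$ offered to the sensors. The upper limit takes no account of the noise of the sensor: when $X'=X$, it is simply the entropy of the environment.

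Later work has clarified the origin of the excess. Rivoire solved a Gaussian model with inheritance and finite selection~\cite{Rivoire}. Kobayashi and Sughiyama treated general histories and identified the advantage of individual over common sensing with a relative entropy between forward and retrospective distributions of signals~\cite{KS18}. They also bounded the gain, measured from a reference fitness, by a total decoding fidelity. Both quantities depend on the strategy, and neither is bounded there in terms of the Shannon information of the sensor. To our knowledge, the question raised by the violation has thus remained open: how much growth can a given amount of Shannon information produce?

We answer it for finite state spaces and memoryless sensors, without the three simplifying assumptions of~\cite{RL} (no inheritance, common signals, survival of a single type). The model is defined in Secs.~\ref{sec:model} and~\ref{sec:fitness}, and an example is solved in Sec.~\ref{sec:horse}. We then maximize the value of information successively over the multiplication rates (Sec.~\ref{sec:f}), over the environment (Sec.~\ref{sec:env}) and over the sensor (Sec.~\ref{sec:law}). The last step gives the main result, Theorem~3, which shows that the example is extremal. The results are summarized in Table~\ref{tab} and proved in the appendices.

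\section{Model}\label{sec:model}

We follow the notation of~\cite{RL}. Logarithms are natural, and $x^T=(x_1,\dots,x_T)$. Three hypotheses are made throughout.

\begin{itemize}
\item[(H1)] The environment $(X_t)_{t\in\mathbb Z}$ is a stationary ergodic process on a finite set $\X$, with marginal $p(x)$. It need not be Markovian.
\item[(H2)] A common cue $x'_t$ is drawn from $\qe(x'_t|x_t)$, and each individual then draws its own signal $y_t\in\Y$ from $\qi(y_t|x'_t)$. Both channels are memoryless, with finite alphabets.
\item[(H3)] An individual of type $\s$, in a finite set $\Ss$, has multiplication rate $f_t(\s)=f(\s;x_{t-L},\dots,x_t)\geq0$, for some finite delay $L\geq0$. For every value of $(x_{t-L},\dots,x_t)$, some type has a positive rate.
\end{itemize}

The model of~\cite{RL} has a Markov environment and $L=0$. We write $\delta$ for the noiseless channel, so that $\qe=\delta$ describes purely individual noise and $\qi=\delta$ a common signal.\\

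{\bf Population dynamics --} A strategy is a transition matrix $\pi(\s_t|\s_{t-1},y_t)$. It is called blind if it does not depend on $y_t$. Given the environment and the cues, the mean numbers of individuals obey
\beq\label{eq:dyn}
\N_t(\s_t)=f_t(\s_t)\sum_{\s_{t-1},y_t}\pi(\s_t|\s_{t-1},y_t)\,\qi(y_t|x'_t)\,\N_{t-1}(\s_{t-1}).
\eeq
We start with one individual of each type and denote the total size by $|\N_t|$.\\

{\bf Information of one sensor --} Seen from one individual, the two channels combine into
\beq
q(y|x)=\sum_{x'}\qi(y|x')\,\qe(x'|x),
\eeq
which we call the sensor. Let $Y_t$ be the output of the memoryless channel $q$ with input $X_t$. The mutual information rate is
\beq
\I=\lim_{T\to\infty}\frac1T I(X^T;Y^T)\ \leq\ I(X_t;Y_t).
\eeq
It can be measured on a single sensor, in the absence of selection. In a slowly varying environment, it can be much smaller than $I(X_t;Y_t)$.

\section{Fitness and value of information}\label{sec:fitness}

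The fitness of a strategy is its growth rate
\beq
\Lambda(\pi)=\lim_{T\to\infty}\frac1T\,\E\ln|\N_T|,
\eeq
which exists in $[-\infty,\infty)$ by subadditivity. Its relation to the growth of the underlying branching process is discussed in~\cite{RL}.\\

{\bf Two values of information --} For a given set of types, the value of information is
\beq\label{eq:V}
\Vf=\sup_\pi\Lambda(\pi)-\sup_{\pi\ \rm blind}\Lambda(\pi).
\eeq
Both terms are finite, because the uniform strategy has a finite growth rate. In this definition, the type is the only memory that an individual can inherit. To remove this restriction, we may replace $\s$ by a pair $(\s,m)$, where the label $m$ belongs to a finite set and has no effect on $f$. We denote by $V$ the difference~\eqref{eq:V} when each of the two suprema is also taken over all finite sets of labels. Both $V$ and $\Vf$ are non-negative.\\

{\bf Three questions --} The growth rates in Eq.~\eqref{eq:V} are Lyapunov exponents, for which no general formula is known. We ask instead for the largest value of information that is compatible with:

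\begin{itemize}
\item[(Q1)] a given environment and given channels;
\item[(Q2)] a given sensor and a given information rate;
\item[(Q3)] a given information rate and a given number of states.
\end{itemize}

\section{Symmetric horse races}\label{sec:horse}

Take $\X=\Y=\Ss=\{1,\dots,n\}$ with $n\geq2$, an i.i.d.\ uniform environment, and $\qe=\delta$. Let the sensor report the true state with probability $w\geq1/n$, and each other state with probability $(1-w)/(n-1)$. Then
\beq
\I=d(w\|1/n),\qquad d(w\|s)\equiv w\ln\frac ws+(1-w)\ln\frac{1-w}{1-s}.
\eeq
Let $f(\s;x)=\beta+\delta(\s|x)$ with $\beta\geq0$. Whatever its strategy and memory, an individual leaves at most $\beta+w$ offspring on average over $x_t$ and $y_t$. Jensen's inequality gives $\Lambda\leq\ln(\beta+w)$, and the strategy $\s_t=y_t$ reaches this value. Likewise, the best blind growth rate is $\ln(\beta+1/n)$, reached by the uniform strategy. Hence
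\beq\label{eq:example}
V=\Vf=\ln\frac{\beta+w}{\beta+1/n}.
\eeq
The horse race $\beta=0$ gives $V=\ln(nw)$, that is, $\I=\Gamma_n(V)$ with
\beq
\Gamma_n(v)\equiv d\!\left(\frac{e^v}{n}\,\Big\|\,\frac1n\right),\qquad 0\leq v\leq\ln n.
\eeq
This function increases from $0$ to $\ln n$. By varying $w$ and $\beta$, and using a constant $f$ to obtain $V=0$, we realize every pair with $0\leq V\leq\ln n$ and $\Gamma_n(V)\leq\I\leq\ln n$.

The example has no correlations and makes no use of inheritance. One might expect to do better in a correlated environment, where $\I$ is reduced and selection can favor lineages with long runs of lucky readings. We shall see that this is impossible.

\section{General multiplication rates and inherited information}\label{sec:f}

The generalized information of~\cite{RL}, applied to histories of length $T$, is
\beq\label{eq:G}
G_T=H(X^T)+\max_\rho\ \E\ln\sum_{y^T}\rho(X^T|y^T)\prod_{t=1}^T\qi(y_t|X'_t),
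\eeq
where $\rho$ runs over the transition matrices from $\Y^T$ to $\X^T$. In particular, $G_1$ is the value of information in a horse race without inheritance. It answers (Q1) once it is turned into a rate.\\

{\bf Theorem 1 --} {\it Assume (H1)--(H3), and fix the environment and the two channels. The limit $\G=\lim_T G_T/T$ exists and equals $\inf_T G_T/T$. Moreover,
\beq\label{eq:T1}
\Vf\leq G_1\qquad\text{and}\qquad\sup_{\Ss,L,f}V=\G.
\eeq
In an i.i.d.\ environment, the horse race without delay has $V=\Vf=G_1=\G$.}\\

The proof is given in Appendix~\ref{app:A}. The upper bounds come from a blind population that invents its own signals. If it draws them from a suitable distribution, it can imitate any informed strategy at a cost that does not depend on $f$.\\

{\bf Causality --} For a common signal, $G_T=I(X^T;Y^T)$, and we recover the known bound $V\leq\I$~\cite{KS15}. The caption of Table~II in~\cite{RL} states a stronger bound for the general model, by the directed information rate of the cue. That bound requires restrictions on $f$. Indeed, let $e_t$ be fair coin tosses, $x_t=(e_t,e_{t-1})$, $y_t=x'_t=e_{t-1}$ and $f(\s;x_t)=\delta(\s|e_{t-1})$. The directed information rate $I(X_t;Y_t|X_{t-1})$ is zero, while $V=\Vf=\ln2$. We therefore compare $V$ with the ordinary information rate.

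\section{Individual stochasticity in correlated environments}\label{sec:env}

We now fix only the sensor $q$. Consider finite random variables $(U,X,Z)$, with $X\in\X$, $Z\in\Y$ and $q(Z|X)>0$ almost surely, and let $Y$ be drawn from $q(\cdot|X)$ with independent noise. Let $\R(q)$ be the set of pairs $(a,b)$ for which there exist such variables and a number $R$ satisfying
\beq\label{eq:region}
\begin{gathered}
0\leq R\leq\min\{I(U;Y),I(U;Z)\},\\
a\geq R+I(X;Y|U),\qquad b\leq R+H(Z|U)+\E\ln q(Z|X).
\end{gathered}
\eeq
Here $Y$ stands for a typical reading, and $Z$ for a reading found by tracing back a surviving lineage. The variable $U$ describes a slowly accumulating structure of the environment, of entropy rate $R$. It is enough to give it $|\X||\Y|+2$ values.\\

{\bf Theorem 2 --} {\it Under (H1)--(H3), the pairs $(\I,V)$ and $(I(X_t;Y_t),\Vf)$ belong to $\R(q)$. Conversely, let $\qe=\delta$, $(a,b)\in\R(q)$ and $\varepsilon>0$. There exist a stationary ergodic environment and multiplication rates, possibly with a delay, such that $\I\leq a+\varepsilon$ and $V\geq b-\varepsilon$.}\\

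This answers (Q2) for individual sensors by an optimization in finitely many variables, although the environment may have correlations of any range. The proof, in Appendix~\ref{app:B}, compares the two histories $Y^T$ and $Z^T$ by exchanging their letters one at a time.

\section{A sharp law of requisite variety}\label{sec:law}

Optimizing over the sensor answers (Q3). Let $W$ be the inverse of $\omega\mapsto\omega e^\omega$ on $[0,\infty)$.\\

{\bf Theorem 3 --} {\it Assume (H1)--(H3), and let $n\geq2$.

(i) If $\min(|\X|,|\Y|)\leq n$, then
\beq\label{eq:main}
0\leq V\leq\ln n\qquad\text{and}\qquad\Gamma_n(V)\leq\I\leq\ln n.
\eeq
Every pair $(\I,V)$ satisfying these inequalities is attained by a model with $n$ states.

(ii) If the matrix $q$ has rank $r$, then
\beq\label{eq:rank}
V\leq\I+W\!\left(\frac{r-1}{e}\right).
\eeq
For every $r$, equality holds in some model.

(iii) Both statements hold with $(\I,V)$ replaced by $(I(X_t;Y_t),\Vf)$. In addition, $\Vf\leq\ln n$ and $\Gamma_n(\Vf)\leq I(X_t;Y_t)$ whenever $|\Ss|\leq n$, whatever the sizes of $\X$ and $\Y$.}\\

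The proofs are given in Appendices~\ref{app:C} and~\ref{app:D}.\\

{\bf Weak signals --} With $w=e^v/n$, we have $\Gamma_n(0)=\Gamma_n'(0)=0$ and
\beq\label{eq:deriv}
\Gamma_n'(v)=w\ln\frac{(n-1)w}{1-w},\qquad\Gamma_n''(v)=\Gamma_n'(v)+\frac{w}{1-w}\geq\frac1{n-1}.
\eeq
Under the assumption of (i), it follows that
\beq
V\leq\sqrt{2(n-1)\,\I}.
\eeq
The constant is optimal because $\Gamma_n''(0)=1/(n-1)$. Individual sensing thus replaces the linear law $V\leq\I$ by a square-root law at small $\I$, and the ratio $V/\I$ is unbounded.\\

{\bf Largest violation --} The difference $V-\I$, in contrast, is bounded. The rank $r$ is at most the number of environmental states, of cues, or of signals. If any of these is two, the excess cannot exceed $W(1/e)=0.2784\ldots$ per generation. For large $r$, the largest excess is $\ln r-\ln\ln r-1+o(1)$.\\

{\bf Relation to Fano's inequality --} For a uniform variable and a single decision, Eq.~\eqref{eq:main} has the form of Fano's inequality. Here, however, the distribution is arbitrary, success probabilities are averaged geometrically, and $n$ counts the states of one letter while $\I$ is the rate of a whole dependent process. A different Fano inequality for geometric averages, aimed at second-order coding converses, is due to Liu, van Handel and Verd\'u~\cite{LvHV}.

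\begin{table}[t]
\renewcommand{\arraystretch}{1.6}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{l|l|l||c}
Given & Limit on the value & Sharpness & Sec.\\ \hline\hline
environment and channels & $V\leq\G$ & approached with delayed selection & \ref{sec:f}\\ \hline
sensor $q$ & $(\I,V)\in\R(q)$ & approached with delays, for $\qe=\delta$ & \ref{sec:env}\\ \hline
$n$ states or $n$ signals & $\Gamma_n(V)\leq\I$ & attained by symmetric horse races & \ref{sec:law}\\ \hline
rank $r$ of $q$ & $V\leq\I+W((r-1)/e)$ & attained by a symmetric horse race & \ref{sec:law}
\end{tabular}
\caption{Limits on the value of information under (H1)--(H3). They also hold for $\Vf$, with $G_1$ and $I(X_t;Y_t)$ in place of $\G$ and $\I$.}\label{tab}
\end{table}

\section{Generalizations}

The use of $I(X_t;Y_t)$ for fixed types cannot be avoided. Consider the periodic environment $001001\dots$ with a random phase, a noiseless sensor, and a horse race with two types. Then $\I=0$, but a blind individual cannot count, and $\Vf=H(X_t|X_{t-1})=\frac23\ln2$. In this case the sensor serves as a substitute for memory.

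Some questions are left open. We do not know whether $n$ can be replaced by the rank $r$ in Eq.~\eqref{eq:main}. The sharpness in Theorems~1 and~2 uses delays, and we have not determined the corresponding suprema for $L=0$ in correlated environments; Theorem~3 is sharp without delays. Finally, sensors with an internal state, as in~\cite{KS18}, and interactions between individuals fall outside our hypotheses.

\section{Conclusion}

For memoryless sensors with finitely many states, Shannon information still limits the growth of a population, even when each individual reads its own signal. The limit is the curve $\Gamma_n(V)=\I$ instead of the line $V=\I$. It is reached by the simplest symmetric horse race, and no choice of correlations, inherited memory or multiplication rates goes beyond it.

\appendix

\section{Proof of the generalized information bound}\label{app:A}

{\bf Surrogate signals --} Discard the states with $p(x)=0$. Let $\hat\rho$ achieve the maximum in Eq.~\eqref{eq:G} for $T=1$, and set $w(x,x')=\sum_y\hat\rho(x|y)\qi(y|x')$. The maximum is finite, so $w(x,x')>0$ whenever $\qe(x'|x)>0$, and $G_1=\E\ln[w(X_1,X_1')/p(X_1)]$. The derivative of the objective with respect to $\rho(x|y)$ at $\hat\rho$ is
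\beq
c(x,y)=p(x)\sum_{x':\,\qe(x'|x)>0}\frac{\qe(x'|x)\,\qi(y|x')}{w(x,x')}.
\eeq
We use the Kuhn--Tucker conditions, as in~\cite{CoverThomas} and in the maladjustment bound of~\cite{RL}. They say that $\hat\rho(\cdot|y)$ is supported on the maximizers of $c(\cdot,y)$. Therefore $Q(y)\equiv\max_xc(x,y)$ satisfies
\beq
\sum_yQ(y)=\sum_{x,y}\hat\rho(x|y)\,c(x,y)=1.
\eeq

Let $F(X,y^T)\geq0$ be any function of $y^T$ and of finitely many environmental states. The cues are independent given the environment $X$, so that
\beq
\E\left[\prod_{t=1}^T\frac{p(X_t)}{w(X_t,X'_t)}\ \sum_{y^T}F(X,y^T)\prod_{t=1}^T\qi(y_t|X'_t)\ \Big|\ X\right]=\sum_{y^T}F(X,y^T)\prod_{t=1}^Tc(X_t,y_t).
\eeq
Using $c(x,y)\leq Q(y)$ and Jensen's inequality, we obtain
\beq\label{eq:surrogate}
\E\ln\sum_{y^T}F(X,y^T)\prod_t\qi(y_t|X'_t)\ \leq\ TG_1+\E\ln\sum_{y^T}F(X,y^T)\prod_tQ(y_t).
\eeq
The same argument applies when blocks of $B$ consecutive steps are treated as letters. It gives a distribution $Q_B$ on $\Y^B$ such that, for $T=kB$, Eq.~\eqref{eq:surrogate} holds with $kG_B$ in place of $TG_1$ and $Q_B^{\otimes k}(y^T)$ in place of $\prod_tQ(y_t)$.\\

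{\bf Upper bounds --} Given a strategy $\pi$, take
\beq
F(X,y^T)=\sum_{\s_0,\dots,\s_T}\ \prod_{t=1}^Tf_t(\s_t)\,\pi(\s_t|\s_{t-1},y_t).
\eeq
The left side of Eq.~\eqref{eq:surrogate} is then $\E\ln|\N_T|$. The sum on the right is the population size for the blind strategy $\pi_0(\s'|\s)=\sum_yQ(y)\pi(\s'|\s,y)$. Hence $\Lambda(\pi)\leq G_1+\Lambda(\pi_0)$ and $\Vf\leq G_1$.

For $B>1$, let $\pi$ use any finite set of labels. Give a blind individual an additional label, made of a clock modulo $B$ and a word in $\Y^B$. At the start of each block, it draws a new word from $Q_B$, and its lineage feeds the letters to $\pi$ in turn. The descendants of the founders whose clock is aligned with the blocks number at least $\sum_{y^T}F(X,y^T)Q_B^{\otimes k}(y^T)$. Thus $V\leq G_B/B$ for every $B\geq1$.\\

{\bf Lower bound --} Take $\Ss=\X$ and $f_t(\s)=\delta(\s|x_{t-B})$, and let $\mathcal H=\lim_TH(X^T)/T$. For a blind strategy with any labels, $|\N_T|$ is a function of the word $(x_{1-B},\dots,x_{T-B})$, and its sum over all words is $|\N_0|$. Gibbs' inequality gives $\E\ln|\N_T|\leq\ln|\N_0|-H(X^T)$, so $\Lambda\leq-\mathcal H$.

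An informed lineage can record its signals $y^B$ during each block, draw a word from the maximizer $\hat\rho(\cdot|y^B)$ of $G_B$, and adopt its letters as types during the next block. Since all labels are initially present, some founder has an aligned clock and the right word for the first block. In each later block, the fraction of its descendants that survive is the sum inside the logarithm of Eq.~\eqref{eq:G}, evaluated on the preceding block. Hence $\Lambda\geq(G_B-H(X^B))/B$, and
\beq
V\geq\frac{G_B}{B}-\left(\frac{H(X^B)}{B}-\mathcal H\right).
\eeq
Letting $B\to\infty$ gives $\limsup_BG_B/B\leq\sup_{\Ss,L,f}V\leq\inf_BG_B/B$, which proves the existence of $\G$ and Eq.~\eqref{eq:T1}.

Finally, in an i.i.d.\ environment with $f(\s;x)=\delta(\s|x)$, blind strategies have $\Lambda\leq-H(X_1)$ by the same argument, while $\pi=\hat\rho$ has $\Lambda=G_1-H(X_1)$. So both values are at least $G_1$, and equality follows from the upper bounds.

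\section{Proof of the single-letter formula}\label{app:B}

{\bf Retrospective signals --} Write $q(y^T|x^T)=\prod_tq(y_t|x_t)$. Averaging over the cues inside the logarithm of Eq.~\eqref{eq:G} gives
\beq\label{eq:J}
G_T\leq J_T\equiv H(X^T)+\max_\rho\E\ln\sum_{y^T}\rho(X^T|y^T)\,q(y^T|X^T),
\eeq
with equality if $\qe=\delta$. This quantity has the alternative form
\beq\label{eq:JZ}
J_T=\max_{Z^T}\Big[H(Z^T)+\sum_t\E\ln q(Z_t|X_t)\Big],
\eeq
where $Z^T\in\Y^T$ may have any joint distribution with $X^T$. To see this, apply the identity $\ln\sum_z\alpha_z=\max_\nu\sum_z\nu_z\ln(\alpha_z/\nu_z)$, where $\nu$ is a probability vector, for each value of $X^T$. Interpreting $\nu$ as the conditional law of $Z^T$, the objective in Eq.~\eqref{eq:J} becomes
\[
H(X^T)+H(Z^T|X^T)+\E\ln\rho(X^T|Z^T)+\E\ln q(Z^T|X^T).
\]
The maximum of the third term over $\rho$ is $-H(X^T|Z^T)$, which gives Eq.~\eqref{eq:JZ}. The quantity $J_T$ is the Augustin--Csisz\'ar information of order infinity, and variational formulas of this kind are known~\cite{Csiszar,Nakiboglu,Kamatsuka}. Retrospective histories are used for the same population problem in~\cite{KS18}.\\

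{\bf Outer bound --} Let $Z^T$ achieve the maximum in Eq.~\eqref{eq:JZ}, and draw $Y^T$ from $q(\cdot|X^T)$ with noise independent of $(X^T,Z^T)$. Set
\[
U_t=(Y_1,\dots,Y_{t-1},Z_{t+1},\dots,Z_T).
\]
Given $(U_t,X_t,Z_t)$, the law of $Y_t$ is $q(\cdot|X_t)$, because the channel is memoryless. We now use the telescoping identity of Csisz\'ar and K\"orner~\cite{CK78}:
\beq
H(Z^T)-H(Y^T)=\sum_t\big[H(U_t,Z_t)-H(U_t,Y_t)\big]=\sum_t\big[H(Z_t|U_t)-H(Y_t|U_t)\big].
\eeq
It shows that a single number $R_T$ can be defined by
\beq
R_T=H(Y^T)-\sum_tH(Y_t|U_t)=H(Z^T)-\sum_tH(Z_t|U_t).
\eeq
Since $U_t$ contains $Y^{t-1}$, we have $R_T\geq0$. By subadditivity of the entropy, $R_T$ is at most $\sum_tI(U_t;Y_t)$ and at most $\sum_tI(U_t;Z_t)$. Using $H(Y^T|X^T)=\sum_tH(Y_t|X_t)$, we also have
\beq
I(X^T;Y^T)=R_T+\sum_tI(X_t;Y_t|U_t),\qquad J_T=R_T+\sum_t\big[H(Z_t|U_t)+\E\ln q(Z_t|X_t)\big].
\eeq
Let $\tau$ be independent and uniform on $\{1,\dots,T\}$. The variables $U=(\tau,U_\tau)$, $X_\tau$, $Y_\tau$, $Z_\tau$ and the number $R=R_T/T$ then satisfy Eq.~\eqref{eq:region} with
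\[
(a,b)=\big(I(X^T;Y^T)/T,\ J_T/T\big).
\]

The conditions~\eqref{eq:region} depend only on the law of $(X,Z)$ and on $H(Y|U)$ and $H(Z|U)$. By Carath\'eodory's theorem, these can be preserved with a variable $U$ taking $|\X||\Y|+2$ values. By compactness, $\R(q)$ is therefore closed. It is also stable when $b$ is decreased. Theorem~1 and Eq.~\eqref{eq:J} now give $(I(X_t;Y_t),\Vf)\in\R(q)$ from $T=1$, and $(\I,V)\in\R(q)$ from $T\to\infty$.\\

{\bf Inner bound --} Let $(U,X,Z,R)$ satisfy Eq.~\eqref{eq:region}. Decreasing $R$ slightly if necessary, we may assume that $R<I(U;Z)$ or $R=0$. We use the channel coding theorem for constant composition codes~\cite{CKbook}. If $R<I(U;Z)$, then for all large $B$ there are $\lceil e^{BR}\rceil$ words $u^B(m)$ with the following properties. They have a common empirical distribution, which tends to $P_U$, and the index $m$ can be recovered from the output of the memoryless channel $P_{Z|U}$ with an error probability tending to zero. For $R=0$, take a single word whose empirical distribution tends to $P_U$.

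Choose $m$ uniformly, and draw the pairs $(X_t,Z_t)$ independently from $P_{XZ|U}(\cdot|u_t(m))$. Using Fano's inequality in the second line, we obtain
\begin{align}
I(X^B;Y^B)&\leq H(m)+I(X^B;Y^B|m)=B\,[R+I(X;Y|U)]+o(B),\\
H(Z^B)&=I(m;Z^B)+H(Z^B|m)=B\,[R+H(Z|U)]+o(B),\\
\sum_t\E\ln q(Z_t|X_t)&=B\,\E\ln q(Z|X)+o(B).
\end{align}
Concatenate independent copies of this block and shift them by a uniform random phase. The resulting process is stationary and ergodic. The phase carries entropy at most $\ln B$ in total, so the entropy rates are the block entropies divided by $B$. Hence $\I\leq a+o(1)$ as $B\to\infty$. Using the process $Z$ in Eq.~\eqref{eq:JZ}, and $\qe=\delta$, we get $\G\geq b-o(1)$. By Theorem~1, a suitable $f$ makes $V$ arbitrarily close to $\G$.

\section{Proof of the sharp law}\label{app:C}

For $\lambda>0$, set $\mu=\min(\lambda,1)$ and
\beq
g(s)=\max_{0\leq w\leq1}\big[\lambda\ln w-d(w\|s)\big],\qquad\psi(\lambda)=\lambda\ln n+g(1/n).
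\eeq

{\bf A concavity property --} We first show that $e^{g/\mu}$ is concave on $[0,1]$. For $0<s<1$, the function being maximized is strictly concave in $w$. Its maximizer is determined by
\beq\label{eq:stat}
\frac\lambda w=\ln\frac{w(1-s)}{(1-w)s}.
\eeq
Call this common value $\theta$. Then
\beq
s=\frac{\lambda}{\lambda+(\theta-\lambda)e^\theta},
\eeq
which is a smooth decreasing bijection from $(\lambda,\infty)$ to $(0,1)$. By the envelope theorem, $g'(s)=w/s-(1-w)/(1-s)$. Together with Eq.~\eqref{eq:stat}, this gives
\beq
\frac1{g'(s)}=s+\frac1{e^\theta-1},\qquad\frac{d}{ds}\frac1{g'(s)}=1+\frac{1}{\lambda(1-\lambda+\theta)}\left(\frac{\theta e^\theta}{e^\theta-1}-\lambda\right)^2.
\eeq
The last expression is always at least $1$. If $\lambda<1$, we use
\[
\frac{\theta e^\theta}{e^\theta-1}=\frac\theta2+\frac\theta2\coth\frac\theta2\geq1+\frac\theta2,\qquad\Big(1-\lambda+\frac\theta2\Big)^2\geq(1-\lambda)(1-\lambda+\theta),
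\]
to see that it is at least $1+(1-\lambda)/\lambda=1/\lambda$. In both cases $(1/g')'\geq1/\mu$. This reads $g''+g'^2/\mu\leq0$, which is the concavity of $e^{g/\mu}$ on $(0,1)$.

As $s\to0$, the maximizer $w$ tends to $0$ and $g\leq\lambda\ln w\to-\infty=g(0)$. As $s\to1$, the inequalities $\lambda\ln s\leq g\leq0$ show that $g\to0=g(1)$. The concavity thus extends to $[0,1]$. The function $e^{g/\lambda}$ is concave as well, being a power of $e^{g/\mu}$ with exponent at most one.\\

{\bf One letter --} Let $A$ and $\hat A$ take values in the same set of $n$ elements, with laws $(p_k)$ and $(s_k)$, and let $w_k=\mathbb P(\hat A=k|A=k)$. Data processing gives $I(A;\hat A)\geq\sum_kp_k\,d(w_k\|s_k)$. Using in turn the definition of $g$, Gibbs' inequality and the concavity property, we find
\beq\label{eq:letter}
\begin{split}
\mu H(A)+\lambda\,\E\ln w_A-I(A;\hat A)&\leq\mu H(A)+\sum_kp_k\,g(s_k)\\
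&\leq\mu\ln\sum_ke^{g(s_k)/\mu}\ \leq\ \mu\ln n+g(1/n).
\end{split}
\eeq

{\bf The region $\R(q)$ --} Let $(a,b)\in\R(q)$, with variables as in Eq.~\eqref{eq:region}. Set $A=X$ if $|\X|\leq n$, and $A=Z$ otherwise. In both cases $A$ takes at most $n$ values. Since $I(U;Y)\leq I(U;X)$, we have $0\leq R\leq\ln n-H(A|U)$, and hence
\beq\label{eq:Rbound}
(\lambda-1)R\leq(\lambda-\mu)\,[\ln n-H(A|U)].
\eeq
Conditionally on each value of $U$, we claim that there is a variable $\hat A$ such that
\beq\label{eq:claim}
H(Z)+\E\ln q(Z|X)\leq H(A)+\E\ln w_A,\qquad I(A;\hat A)\leq I(X;Y).
\eeq
If $A=X$, draw $\hat A$ from $\rho(\cdot|Y)$, where $\rho$ achieves the maximum in Eq.~\eqref{eq:J} for $T=1$ and the conditional law of $X$. The first inequality then follows from Eq.~\eqref{eq:JZ}. If $A=Z$, take $\hat A=Y$. Then $w_z=\E[q(z|X)|Z=z]$, and the first inequality is Jensen's. In both cases the second one is data processing.

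Combining Eqs.~\eqref{eq:region}, \eqref{eq:Rbound} and~\eqref{eq:claim}, and applying Eq.~\eqref{eq:letter} for each value of $U$, we get
\beq\label{eq:linear}
\begin{split}
\lambda b-a&\leq(\lambda-1)R+\lambda\big[H(Z|U)+\E\ln q(Z|X)\big]-I(X;Y|U)\\
&\leq(\lambda-\mu)\ln n+\mu H(A|U)+\lambda\,\E\ln w_A-I(A;\hat A|U)\ \leq\ \psi(\lambda).
\end{split}
\eeq

{\bf Choice of $\lambda$ --} Suppose that $a,b\geq0$ satisfy $\lambda b-a\leq\psi(\lambda)$ for all $\lambda>0$. Since $g\leq0$, letting $\lambda\to\infty$ gives $b\leq\ln n$. For $0<v<\ln n$, take $\lambda=\Gamma_n'(v)$. By Eqs.~\eqref{eq:deriv} and~\eqref{eq:stat}, the maximizer in $g(1/n)$ is $w=e^v/n$, so $\psi(\lambda)=\lambda v-\Gamma_n(v)$. Therefore $a\geq\Gamma_n(v)+\lambda(b-v)$. Taking $v=b$ gives $a\geq\Gamma_n(b)$. The case $b=\ln n$ follows by letting $v$ increase to $\ln n$, and the case $b=0$ is trivial.

By Theorem~2, this applies to $(\I,V)$ and to $(I(X_t;Y_t),\Vf)$. The inequalities $\I\leq I(X_t;Y_t)\leq\ln n$ are standard, and Sec.~\ref{sec:horse} shows that all the pairs are attained. This proves (i) and its analogue in (iii).\\

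{\bf Few types --} Assume now only that $|\Ss|\leq n$. For a strategy $\pi$, define
\[
K(\s'|\s,x)=\sum_y\pi(\s'|\s,y)\,q(y|x),\qquad s(\s'|\s)=\sum_y\pi(\s'|\s,y)\,P_Y(y).
\]
Let $D_x$ be the relative entropy of $q(\cdot|x)$ with respect to the marginal $P_Y$, so that $\E D_{X_t}=I(X_t;Y_t)$. Data processing gives $d(K\|s)\leq D_x$ entry by entry, and hence $K\leq e^{g(s)/\lambda}e^{D_x/\lambda}$. Since $e^{g/\lambda}$ is concave and vanishes at $0$,
\[
\sum_{\s'}e^{g(s(\s'|\s))/\lambda}\leq n\,e^{g(1/n)/\lambda}=e^{\psi(\lambda)/\lambda}.
\]
The blind strategy $\pi_0(\s'|\s)\propto e^{g(s(\s'|\s))/\lambda}$ therefore satisfies
\beq
K(\s'|\s,x)\leq\pi_0(\s'|\s)\,e^{(\psi(\lambda)+D_x)/\lambda}.
\eeq
The mean of $\N_t$ over the cues obeys Eq.~\eqref{eq:dyn} with the transition matrix $K$. By Jensen's inequality, $\Lambda(\pi)\leq\Lambda(\pi_0)+[\psi(\lambda)+I(X_t;Y_t)]/\lambda$. Thus $\lambda\Vf-I(X_t;Y_t)\leq\psi(\lambda)$ for all $\lambda$, and the preceding paragraph gives the last statement of (iii).

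\section{Proof of the rank bound}\label{app:D}

For $(a,b)\in\R(q)$, the number $R$ cancels in the difference $b-a$. By Theorem~2, after conditioning on $U$, it is enough to show that
\beq\label{eq:goal}
H(Z)+\E\ln q(Z|X)\leq I(X;Y)+W\big((r-1)/e\big)
\eeq
for every law of $(X,Z)$ with $q(Z|X)>0$. We restrict $x$ and $y$ to the supports of $X$ and $Y$; the second contains the support of $Z$. The idea is to choose a Euclidean norm adapted to the rows of $q$, in the spirit of Lewis weights~\cite{Lewis,CohenPeng}.

Let $\varphi(s)=s\ln s-s+1$. By Taylor's formula,
\[
\varphi(s)=\kappa(s)(s-1)^2,\qquad\kappa(s)=\int_0^1\frac{1-t}{1-t+ts}\,dt,
\]
and $\kappa$ is positive and decreasing on $[0,\infty)$. With $D_x$ the relative entropy of $q(\cdot|x)$ with respect to $P_Y$, define
\beq
v_x(y)=e^{1-D_x}\,\frac{q(y|x)}{P_Y(y)},\qquad s(y)=\max_xv_x(y).
\eeq
The normalization is such that
\beq
\sum_yP_Y(y)\,\varphi(v_x(y))=e^{1-D_x}\big[(1-D_x)+D_x-1\big]+1=1.
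\eeq
The functions $v_x$ span a space of dimension at most $r$. This space contains the constants, since $P_Y$ is a mixture of the rows of $q$. Equip it with the norm
\[
\|h\|^2=\sum_yP_Y(y)\,\kappa(s(y))\,h(y)^2,
\]
and choose an orthonormal basis $(h_i)$. Because $v_x\leq s$ and $\kappa$ is decreasing, $\|v_x-1\|^2\leq\sum_yP_Y(y)\varphi(v_x(y))=1$. The Cauchy--Schwarz inequality then gives $(v_x(y)-1)^2\leq\sum_ih_i(y)^2$ for all $x$ and $y$, and in particular for the $x$ that achieves $s(y)$. Consequently,
\beq
\sum_yP_Y(y)\,\varphi(s(y))\leq\sum_i\|h_i\|^2\leq r.
\eeq
Define $\omega$ by $\sum_yP_Y(y)s(y)=e^{1+\omega}$. Convexity of $\varphi$ gives $\omega e^{1+\omega}+1\leq r$, so $\omega\leq W((r-1)/e)$. The distribution $\tilde Q(y)=P_Y(y)s(y)e^{-1-\omega}$ satisfies $q(y|x)\leq\tilde Q(y)\,e^{D_x+\omega}$. Hence
\[
H(Z)+\E\ln q(Z|X)\leq H(Z)+\E\ln\tilde Q(Z)+\E D_X+\omega\leq I(X;Y)+\omega,
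\]
which is Eq.~\eqref{eq:goal}.

For equality when $r\geq2$, take the model of Sec.~\ref{sec:horse} with $n=r$, $\beta=0$ and $w=1/(1+\omega)$, where now $\omega=W((r-1)/e)$. Since $w>1/r$, the sensor has rank $r$, and
\beq
V-\I=\ln(rw)-d(w\|1/r)=(1-w)\ln\frac{(r-1)w}{1-w}=\frac{\omega}{1+\omega}\,\ln\frac{r-1}{\omega}=\omega.
\eeq
In this model $V=\Vf$ and $\I=I(X_t;Y_t)$. For $r=1$, all these quantities vanish. This completes the proof of Theorem~3.

\end{document}
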